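# Gaussian Deconvolution from the Observations in a Window

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density is to be recovered from $n$ observations contaminated with Gaussian error of known variance. We assume that $n$ is known, but that only the values falling in a prescribed set, the window, are recorded. For an interval with fixed centre and bounded half-length $h_n$, pointwise consistent estimation of all bounded continuous densities is possible if and only if $\log h_n/\log n\to0$. In that case a linear combination of derivative estimates is consistent for every density at every Lebesgue point, inside or outside the window. For windows satisfying a thickness condition, we bound the pointwise minimax risk over Hölder classes on both sides by means of an obstacle problem in the plane. This gives the exact asymptotic risk for short intervals, bounded sets of positive measure and half-lines.

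**Key words:** Deconvolution; Consistency; Censoring; Exact minimax constant; Obstacle problem.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent copies of
$$Y=X+Z,$$
where $X$ has an unknown density $f$ and $Z$ is an independent centred normal variable with known variance. By rescaling we take the variance to be 1. Then $Y$ has density $g=f*\varphi$, where $\varphi$ is the standard normal density.

Fix a nonrandom Borel set $W_n\subset\mathbb R$. The *windowed sample* reports $Y_i$ when $Y_i\in W_n$, and otherwise only the fact that $Y_i\notin W_n$. Such data arise from instruments with a detection limit or a finite range. A related selection occurs in publication bias (Andrews and Kasy 2019).

For the complete sample, Carroll and Hall (1988) and Fan (1991) found the optimal pointwise rate $(\log n)^{-\beta/2}$ for smoothness $\beta$, and Devroye (1989) proved $L_1$ consistency for all densities. Masry and Rice (1992) estimated $f$ through the derivatives of $g$. Cho and Park (1996), using Rooney's (1957) inversion series, proved pointwise mean square consistency of such an estimator for bounded continuous $f$. Efromovich (1997) and Butucea and Tsybakov (2008) obtained exact constants for classes defined by Fourier conditions. Recently Nguyen et al. (2026) studied local features of the mixing law, again from the complete sample.

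Rooney's series involves $g$ only near one point, which raises the question of how much of the sample is needed. Since $g$ is analytic, any window of positive measure identifies $f$. Quantitative versions of this fact are used in the control of the heat equation (Apraiz et al. 2014; Egidi and Veselić 2018). We know of no earlier consistency threshold or minimax result for the statistical problem.

Theorem 2.3 strengthens the theorem of Cho and Park. It removes the conditions on $f$, uses only a small window, and gives the necessary and sufficient window size. Theorem 2.7 treats the minimax risk for general windows. In Section 3 we deduce that the minimax root mean square error at a point, over a Hölder class with parameters $(\beta,L)$, is asymptotic to $A_\beta LT_n^{-\beta}$. Here $A_\beta$ is defined in (2.5), and $T_n$ is as follows.

| Window | $T_n$ |
|---|---|
| fixed bounded set of positive measure | $(2\log n/\log\log n)^{1/2}$ |
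| fixed half-line | $\theta\sqrt{\log n}$, where $\theta\operatorname{artanh}\theta=1$, $\theta\approx0.8336$ |
| fixed set meeting every interval of some length in measure bounded below | $\sqrt{\log n}$ |

## 2. ESTIMATOR

We write $z=x+iy$, and $|B|$ for Lebesgue measure. The letter $C$ denotes constants not depending on $n$. For integrable $q$, the function $q*\varphi$ is entire, and
$$(q*\varphi)(x+iy)\,e^{-y^2/2}=\int q(t)\varphi(t-x)e^{iy(t-x)}dt. \tag{2.1}$$
In particular, if $q$ is a density or a difference of two densities, then $G=q*\varphi$ satisfies
$$|G(x+iy)|\le e^{y^2/2}. \tag{2.2}$$
We use two known results.

**Proposition 2.1.** (a) If $P$ is a real polynomial of degree at most $m$, and $B$ is a subset of positive measure of a bounded interval $I$, then $\sup_I|P|\le(4|I|/|B|)^m\sup_B|P|$.

(b) Let $\Phi$ be continuous on $\mathbb C$, with $\Delta\Phi\ge\epsilon>0$ as a distribution. For $F\in C_c^\infty(\mathbb C)$ there is a solution of $\bar\partial v=F$ with $\int|v|^2e^{-2\Phi}\le(2/\epsilon)\int|F|^2e^{-2\Phi}$.

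**Proof.** Part (a) is the Remez inequality; see Borwein and Erdélyi (1995). Part (b) is due to Hörmander (1965). ∎

For $I=[c-h,c+h]$, put $\zeta=(z-c)/h$ and $\gamma_I(z)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$. This Green function vanishes on $I$, is harmonic off $I$, and satisfies
$$2|\zeta|-1\le e^{\gamma_I(z)}\le2|\zeta|+1. \tag{2.3}$$

**Lemma 2.2.** (a) Let $G$ be entire and satisfy (2.2), and let $p$ be its Taylor polynomial of degree $m\ge1$ at $c\in\mathbb R$. If $|z-c|\le\rho\le\sqrt m/4$, then $|G(z)-p(z)|\le2(2\rho/\sqrt m)^{m+1}$.

(b) Let $B\subset I=[c-h,c+h]$ and $|B|\ge\kappa h>0$. For real polynomials $P$ of degree at most $m$, $m\ge1$, and for $\rho\ge h$,
$$\max_{|z-c|\le\rho}|P(z)|\le(C_\kappa\rho/h)^m\,|B|^{-1}\int_B|P|.$$

(c) Let $V$ be entire with $|V(z)|\le\delta e^{y^2/2}(1+|z|)^{-N}$, where $N\ge4$. Then $V=k*\varphi$ for a function $k$ with $|k^{(j)}(t)|\le C_N\delta/(1+t^2)$ for $0\le j\le N-4$.

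**Proof.** (a) Cauchy's estimate with radius $\sqrt j$ bounds the $j$-th Taylor coefficient by $(e/j)^{j/2}$. Sum over $j>m$.

(b) On at least half of $B$, $|P|$ is at most twice its mean over $B$. Apply Proposition 2.1(a) to that subset. Then use (2.3) and the bound $|P|\le e^{m\gamma_I}\sup_I|P|$, which follows from the maximum principle.

(c) Define
$$k(t)=\frac1{i\sqrt{2\pi}}\int_{\operatorname{Re}z=x}V(z)e^{(z-t)^2/2}dz.$$
By Cauchy's theorem this does not depend on $x$. Differentiating in $t$ and then choosing $x=t$ gives
$$|k^{(j)}(t)|\le C\delta\int(1+|y|)^j(1+|t+iy|)^{-N}dy\le C\delta/(1+t^2).$$
The definition also reads
$$k(t)\varphi(t-x)=\frac1{2\pi}\int V(x+iy)e^{-y^2/2}e^{-iy(t-x)}dy.$$
Fourier inversion and (2.1) give $k*\varphi=V$. ∎

First we consider small windows. Suppose that, for fixed $c\in\mathbb R$ and $\kappa>0$,
$$W_n\subset[c-h_n,c+h_n],\qquad|W_n|\ge\kappa h_n>0,\qquad\sup_nh_n<\infty. \tag{2.4}$$
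Let $P_0,\dots,P_m$ be the orthonormal polynomials of $L_2(W_n)$, and put
$$\hat g_n=\sum_{j=0}^m\Big(\frac1n\sum_{i:\,Y_i\in W_n}P_j(Y_i)\Big)P_j,\qquad\hat f_n(x)=\sum_{k=0}^{\nu}\frac{(-\tau)^k}{2^kk!}\,\hat g_n^{(2k)}(x),$$
where $m=m_n$, $\nu=\lfloor\sqrt m\rfloor$ and $\tau=1-\nu^{-1/2}$. This is the series of Cho and Park, with a polynomial fit in place of their kernel estimate. Extrapolation by polynomial fits is studied by Meister (2007), Demanet and Townsend (2019), and Batenkov, Demanet and Mhaskar (2019).

**Theorem 2.3.** Assume (2.4).

(a) Suppose $\log h_n/\log n\to0$, and choose $m\to\infty$ with $m(\log m+|\log h_n|)=o(\log n)$. Then for every density $f$ and every Lebesgue point $x$ of $f$, $\hat f_n(x)\to f(x)$ almost surely and in mean square.

(b) Suppose $\log h_n/\log n\not\to0$, and fix any $x$. No estimator based on the windowed sample converges in probability to $f(x)$ for all bounded continuous densities $f$.

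**Proof.** (a) Let $p$ be the Taylor polynomial of $g$ of degree $m$ at $c$, and let $\Pi$ be the projection on $P_0,\dots,P_m$. The mean of $|\Pi g-p|=|\Pi(g-p)|$ over $W_n$ is at most
$$\sup_{W_n}|g-p|\le2(2h_n/\sqrt m)^{m+1}.$$
Put $\rho=c_1\sqrt m$ with $c_1>0$ small, and let $D_n$ be the disc $|z-c|\le\rho$. By Lemma 2.2(a) and (b), both $\Pi g-p$ and $g-p$ tend to zero uniformly on $D_n$.

Lemma 2.2(b) also gives $\sup_{D_n}|P_j|\le(C\rho/h_n)^m|W_n|^{-1/2}=n^{o(1)}$. By Hoeffding's inequality, for large $n$ all coefficients of $\hat g_n-\Pi g$ in the basis $(P_j)$ are at most $n^{-1/4}$ in absolute value, except with probability at most $\exp(-n^{1/3})$. They are always at most $n^{o(1)}$. Hence
$$\xi_n=\sup_{D_n}|\hat g_n-g|\to0$$
almost surely and in mean square.

For large $n$, Cauchy's estimate on the disc of radius $\rho/2$ about $x$ gives
$$\sum_{k\le\nu}\frac{|\hat g_n^{(2k)}(x)-g^{(2k)}(x)|}{2^kk!}\le\xi_n\sum_{k\le\nu}(8\nu/\rho^2)^k\le2\xi_n.$$
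Next, $|g^{(2k)}|\le(2\pi)^{-1}\int t^{2k}e^{-t^2/2}dt\le2^kk!$. So the terms with $k>\nu$ in
$$\sum_{k\ge0}\frac{(-\tau)^k}{2^kk!}g^{(2k)}(x)$$
contribute at most $\tau^\nu/(1-\tau)\to0$. By Fourier inversion, the whole series is the convolution of $f$ with the $N(0,1-\tau)$ density. This converges to $f(x)$ at every Lebesgue point.

(b) For some $\epsilon>0$ we have $h_n\le n^{-\epsilon}$ along a subsequence. Fix an integer $J>1/\epsilon$. Evaluation at $x$ is not a linear combination of integrals against continuous functions. So there is a continuous, compactly supported $q$ with
$$q(x)\ne0,\qquad\int q=0,\qquad(q*\varphi)^{(j)}(c)=0\quad(0\le j<J).$$
After multiplying $q$ by a small constant, both $\varphi$ and $\varphi+q$ are densities. Their windowed samples are at total variation distance at most $Cnh_n^J$, which tends to zero along the subsequence. No estimator is consistent at both. ∎

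Second we consider the minimax risk, at the point $0$ without loss of generality. For $\beta>0$ and $s=\lceil\beta\rceil-1$, put
$$[f]_\beta=\sup_{t\ne t'}\frac{|f^{(s)}(t)-f^{(s)}(t')|}{|t-t'|^{\beta-s}}.$$
Let $\mathcal H$ be the class of densities with $[f]_\beta\le L$, where $L>0$. By the usual interpolation inequalities, its members and their derivatives up to order $s$ are uniformly bounded. Define
$$R_n=\inf_{\hat\theta}\sup_{f\in\mathcal H}\{E_f(\hat\theta-f(0))^2\}^{1/2},$$
where $\hat\theta$ runs over estimators based on the windowed sample.

The spectrum of a bounded function is the support of its distributional Fourier transform. Put
$$A_\beta=\sup\{H(0):H\text{ real and bounded},\ [H]_\beta\le1,\ \operatorname{spec}H\cap(-1,1)=\emptyset\}. \tag{2.5}$$
Fix a Schwartz function $\psi$ whose Fourier transform is supported in $(-1,1)$ and equals 1 near 0. Taylor's formula gives
$$\|H-H*\psi\|_\infty\le C[H]_\beta, \tag{2.6}$$
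so $0<A_\beta<\infty$. For integer $\beta$, the sharp Bohr–Favard inequality (see Hörmander 1954) states that
$$A_\beta=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(\beta+1)}}{(2j+1)^{\beta+1}}.$$
Thus $A_1=\pi/2$ and $A_2=\pi^2/8$.

Our second estimator follows the modulus of continuity approach of Donoho and Liu (1991). Let $\epsilon_n=\sqrt{\log n/n}$, and let $\mathcal C_n$ consist of those $f\in\mathcal H$ for which
$$\sup_t\Big|\frac1n\#\{i:Y_i\in W_n,\ Y_i\le t\}-\int_{W_n\cap(-\infty,t]}f*\varphi\Big|<\epsilon_n.$$
Let $\tilde f_n$ be the midpoint of the interval $\{f(0):f\in\mathcal C_n\}$, or $0$ if it is empty. The endpoints can be computed over a countable dense subset of $\mathcal H$, so $\tilde f_n$ is measurable.

We assume that the nonempty windows satisfy the following thickness condition.

**(A)** There are $\kappa>0$ and a bounded positive sequence $a_n$, with $\log a_n=o(\log n)$, such that $|W_n\cap[x-a_n,x+a_n]|\ge\kappa a_n$ for all $x\in W_n$.

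Write $W_n^+=W_n+[-a_n,a_n]$.

Call $w:\mathbb C\to[0,\infty)$ *admissible* if it is continuous and $\Delta w\le1$ as a distribution. For $B\subset\mathbb R$ and $\lambda>0$, let $\mathcal S(B,\lambda)$ be the set of admissible $w$ with $w\ge\lambda$ on $B$. These are the supersolutions of an obstacle problem. Define the *cut-off*
$$T(B,\lambda)=\inf\{|y|:w(iy)=0\text{ for some }w\in\mathcal S(B,\lambda)\}.$$
The example $w=\frac12(\sqrt{2\lambda}-|y|)_+^2$ shows that $T(B,\lambda)\le\sqrt{2\lambda}$. By (2.1), the point $x+iy$ represents frequency $y$ at position $x$. The cut-off will turn out to be the highest frequency of $f$ at the origin that the window reveals.

**Lemma 2.4.** (a) If $w$ is admissible, so are
$$w^{(r)}(z)=\min_{|\zeta|\le r}w(z+\zeta),\qquad w^\vee(x+iy)=\min_{|t|\le|y|}w(x+it).$$

(b) If $w\in\mathcal S([c-h,c+h],\lambda)$, $\rho>h$ and $|z-c|\le\rho$, then
$$w(z)\ge\frac{|z-c|^2-\rho^2}4+\Big(\lambda+\frac{\rho^2-h^2}4\Big)\Big(1-\frac{\log(2|z-c|/h+1)}{\log(2\rho/h-1)}\Big).$$

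**Proof.** (a) A continuous $w$ satisfies $\Delta w\le1$ exactly when, for each $z$, its mean over small circles of radius $\rho$ about $z$ is at most $w(z)+\rho^2/4$. It therefore suffices to touch each of the two continuous functions from above, near each point, by an admissible function.

For $w^{(r)}$, use the translate of $w$ attaining the minimum. For $w^\vee$ at $x_0+iy_0$ with $y_0\ge0$, let the minimum be attained at $t_0$. Use $w(x+i(t_0\pm(y-y_0)))$, with the sign of $t_0$ (either sign if $t_0=0$). The case $y_0<0$ follows by symmetry.

(b) Put $I=[c-h,c+h]$. The function $|z-c|^2/4-w$ is subharmonic. By (2.3), on $I$ and on the circle $|z-c|=\rho$ it is at most
$$\frac{\rho^2}4-\Big(\lambda+\frac{\rho^2-h^2}4\Big)\Big(1-\frac{\gamma_I(z)}{\log(2\rho/h-1)}\Big).$$
The maximum principle extends this bound to the disc. Now use the upper bound in (2.3). ∎

**Proposition 2.5.** Assume (A). Let $0<\eta<1/2$, $T_n\to\infty$ and $M_n/\log T_n\to\infty$. Suppose that, for large $n$, every $w\in\mathcal S(W_n^+,(\frac12-\eta)\log n)$ satisfies $w(iy)\ge M_n$ for $|y|\le T_n$. Then
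$$\limsup_n\,T_n^\beta\sup_{f\in\mathcal H}\{E_f(\tilde f_n-f(0))^2\}^{1/2}\le A_\beta L. \tag{2.7}$$

**Proof.** The hypothesis forces $T_n\le\sqrt{\log n}$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the true density lies in $\mathcal C_n$ with probability at least $1-2n^{-2}$. Also $\tilde f_n$ is bounded.

It therefore suffices to consider arbitrary sequences $f_1,f_2\in\mathcal H$, indexed by $n$, such that $G=(f_1-f_2)*\varphi$ satisfies
$$\Big|\int_{W_n\cap J}G\Big|\le4\epsilon_n\quad\text{for all intervals }J.$$
We must show that $q=(f_1-f_2)/(2L)$ satisfies $\limsup T_n^\beta|q(0)|\le A_\beta$.

Fix $x\in W_n$ and put $I=[x-a_n,x+a_n]$. Let $p$ be the Taylor polynomial of $G$ at $x$ of degree $m=\lceil3\log n/\log\log n\rceil$. By Lemma 2.2(a), $|G-p|\le1/n$ on $I$ for large $n$. Splitting $I$ at the sign changes of $p$ gives
$$\int_{W_n\cap I}|p|\le4(m+1)\epsilon_n+2a_n/n.$$
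Lemma 2.2(b) with $\rho=h=a_n$ now gives $|G|\le n^{-1/2+o(1)}$ uniformly on $W_n^+$.

Put $\lambda=(\frac12-\eta)\log n$. Since $\log|G|$ is subharmonic and (2.2) holds, the function $\min\{\lambda,\,y^2/2-\log|G|\}$ belongs to $\mathcal S(W_n^+,\lambda)$. By the hypothesis and (2.1),
$$\Big|\int q(t)e^{-t^2/2}e^{iyt}dt\Big|\le Ce^{-M_n},\qquad|y|\le T_n.$$
Hence the Fourier transforms of
$$H_n(t)=T_n^\beta\,q(t/T_n)\,e^{-t^2/(2T_n^2)}$$
tend to zero uniformly on $[-1,1]$. In particular $\|H_n*\psi\|_\infty\to0$. Since $[H_n]_\beta\le C$, (2.6) shows that the $H_n$ are uniformly bounded.

Every subsequence thus has a further subsequence converging locally uniformly, with $s$ derivatives, to a bounded function $H$. By dominated convergence, $H$ has no spectrum in $(-1,1)$. The functions $T_n^\beta q(t/T_n)$ have the same local limit and have seminorm at most 1. So $[H]_\beta\le1$, and $|H(0)|\le A_\beta$. ∎

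For the lower bound we take a nearly extremal oscillation at the origin and correct it so that it cannot be detected in the window. The correction uses $\bar\partial$ estimates with an obstacle weight, a device familiar from the theory of Bergman kernels (see Ameur, Hedenmalm and Makarov 2010).

**Proposition 2.6.** Let $\eta>0$, $T_n\to\infty$ and $r_n^2/\log T_n\to\infty$, with $r_n>0$. Let $0<d_n\le1$ and $\log d_n=o(\log n)$. Suppose that for large $n$ there is an admissible $w$ such that

- $w=0$ within distance $r_n$ of $\{iy:|y|\ge T_n\}$;
- $w\ge(\frac12+\eta)\log n$ within distance $d_n$ of $W_n$ in $\mathbb C$.

Then $\liminf_nT_n^\beta R_n\ge A_\beta L$.

**Proof.** We drop the index $n$ from $T,r,d$. Fix a small $\epsilon>0$ with $(1-\epsilon)(1+2\eta)>1+\eta$.

*Step 1: the oscillation.* Choose $H$ as in (2.5) with $H(0)>A_\beta-\epsilon$. After convolution with a concentrated band-limited probability density, we may assume that its spectrum lies in $\{1\le|\xi|\le K\}$ for some $K$. Then $H=H_1'$, where $H_1$ is real, has the same spectrum, and is bounded together with each of its derivatives. Put
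$$q_0(t)=T^{-\beta-1}H_1(Tt)e^{-t^2/2},\qquad G_0=q_0*\varphi,\qquad\Sigma=\{iy:T\le|y|\le KT\}.$$
The $s$-th derivative of $q_0'$ is $T^{s-\beta}H^{(s)}(Tt)e^{-t^2/2}$, plus a remainder which tends to zero uniformly together with its first derivative. Hence
$$[q_0']_\beta\le1+o(1),\qquad q_0'(0)=T^{-\beta}H(0),\qquad\sup_t\,(1+t^2)|q_0'(t)|\to0. \tag{2.8}$$

By (2.1),
$$|G_0(z)|e^{-y^2/2}\le Ce^{-x^2/4}\Big|\int H_1(T(t+x/2))e^{iyt}e^{-t^2}dt\Big|.$$
The bounded function multiplying $e^{-t^2}$ has no spectrum in $(-b,b)$, where $b=\operatorname{dist}(iy,\Sigma)$. If $b\ge2$, we may therefore multiply the Fourier transform of $e^{-t^2}$ by a smooth cut-off that vanishes on $|\xi|\le b-1$ and equals 1 on $|\xi|\ge b-\frac12$. The product and its derivative have $L_2$ norms at most $Ce^{-b^2/5}$, which bounds the $L_1$ norm of its inverse transform. For $b<2$ the integral is simply bounded. Thus
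$$|G_0(z)|e^{-y^2/2}\le C\exp\{-\operatorname{dist}(z,\Sigma)^2/5\}. \tag{2.9}$$

*Step 2: the correction.* Take a smooth $\chi:\mathbb C\to[0,1]$ with $|\nabla\chi|\le C$, equal to 1 within distance $r-1$ of $\Sigma$ and supported within distance $r$. With $M=s+3$ and $D^2=8M/\epsilon$, put
$$\Phi_0=y^2/2-M\log(1+|z|^2/D^2),\qquad\Phi=\Phi_0-(1-\epsilon)w.$$
Then $\Delta\Phi\ge\epsilon-4M/D^2=\epsilon/2$. Also $\Phi\le\Phi_0$, with equality on the support of $\chi$. By (2.9),
$$\int|G_0\bar\partial\chi|^2e^{-2\Phi}+\int|(1-\chi)G_0|^2e^{-2\Phi_0}\le\delta^2:=CT^{4M+2}e^{-r^2/5},$$
and $\delta=o(T^{-\beta})$.

Proposition 2.1(b) gives $v$ with $\bar\partial v=G_0\bar\partial\chi$ and $\int|v|^2e^{-2\Phi}\le C\delta^2$. The functions
$$G=\chi G_0-v,\qquad V=G_0-G=(1-\chi)G_0+v$$
are entire, and $\int|V|^2e^{-2\Phi_0}\le C\delta^2$. Apply the mean value inequality to $V(z)e^{iy_0(z-z_0)}$ on the unit disc about $z_0=x_0+iy_0$. It yields
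$$|V(z_0)|\le C\delta e^{y_0^2/2}(1+|z_0|)^{-2M}.$$
By Lemma 2.2(c), $V=k*\varphi$ with $|k^{(j)}(t)|\le C\delta/(1+t^2)$ for $j\le s+2$.

Put $q=(q_0-\operatorname{Re}k)'$. By (2.8),
$$\int q=0,\quad[q]_\beta\le1+o(1),\quad T^\beta q(0)\to H(0),\quad\sup_t\,(1+t^2)|q(t)|\to0. \tag{2.10}$$
On the real line $q*\varphi=\operatorname{Re}G'$.

Let $x$ be real and within distance $d/2$ of $W_n$. On the disc of radius $d/2$ about $x$ we have $w\ge(\frac12+\eta)\log n$, so $\chi=0$ and $G=-v$ there. Cauchy's estimate in its area form gives, for large $n$,
$$|(q*\varphi)(x)|^2\le Cd^{-4}n^{-(1-\epsilon)(1+2\eta)}(1+x^2)^{-2}\le n^{-1-\eta}(1+x^2)^{-2}. \tag{2.11}$$

*Step 3: two hypotheses.* If some real point is farther than $d/2$ from $W_n$, call it $x_n$. Otherwise put $x_n=0$. Let $f_0$ be the average of two Cauchy densities centred at $0$ and $x_n$, with a fixed scale so large that $[f_0]_\beta\le\epsilon L$. By (2.10), for large $n$,
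$$f_\pm=f_0\pm(1-2\epsilon)Lq$$
belong to $\mathcal H$ and satisfy $f_\pm\ge f_0/2$. In particular $g_\pm=f_\pm*\varphi\ge C^{-1}(1+x^2)^{-1}$.

In the first case $\int_{W_n^c}g_-\ge d/C$. By (2.11), the chi-square divergence for one windowed observation is
$$\int_{W_n}\frac{(g_+-g_-)^2}{g_-}+\frac{\big(\int_{W_n}(g_+-g_-)\big)^2}{\int_{W_n^c}g_-}\le Cn^{-1-\eta}/d=o(1/n).$$
In the second case (2.11) holds on all of $\mathbb R$, and the divergence is $o(1/n)$ even for a complete observation.

So the total variation distance between the two windowed samples tends to zero. Since $(a-b)^2+(a+b)^2\ge2b^2$, it follows that
$$R_n\ge(1-o(1))(1-2\epsilon)L|q(0)|.$$
Use (2.10) and let $\epsilon\to0$. ∎

The two propositions meet at the cut-off.

**Theorem 2.7.** Assume (A) with $a_n=a$ constant. Let $0<\eta<1/2$ and $T_n\to\infty$.

(a) If $T_n\le T(W_n^+,(\frac12-\eta)\log n)$, then (2.7) holds. In particular $\limsup T_n^\beta R_n\le A_\beta L$.

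(b) If $T_n\ge T(W_n^+,(\frac12+\eta)\log n)$, then $\liminf T_n^\beta R_n\ge A_\beta L$.

**Proof.** Apply Lemma 2.4(b) with $c\in W_n$, $h=a$ and $\rho=\sqrt\lambda$. As $\lambda\to\infty$, uniformly in $n$ and $w\in\mathcal S(W_n^+,\lambda)$,
$$w\ge(1-o(1))\lambda\quad\text{within distance }2\log\lambda\text{ of }W_n^+. \tag{2.12}$$

(a) Let $\lambda=\frac12(1-\eta)\log n$, $r=\log\lambda$ and $w\in\mathcal S(W_n^+,\lambda)$. Suppose that $w(iy_0)<r^2/4$ for some $|y_0|<T_n$.

By (2.12), $w^{(r)}\in\mathcal S(W_n^+,(\frac12-\eta)\log n)$ for large $n$. On the closed disc of radius $r$ about $iy_0$ we have $w^{(r)}<r^2/4$, so this disc misses $W_n^+$. Inside the disc, replace $w^{(r)}$ by
$$\min\{w^{(r)},\,|z-iy_0|^2/4\}.$$
Nothing changes near the boundary circle, so the new function still belongs to $\mathcal S(W_n^+,(\frac12-\eta)\log n)$. It vanishes at $iy_0$, contrary to the assumption on $T_n$. Thus Proposition 2.5 applies, with $\eta/2$ and $M_n=r^2/4$.

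(b) Let $\lambda=(\frac12+\eta)\log n$ and $r=\log\lambda$. We may decrease $T_n$ so that $T_n\le\sqrt{2\lambda}$. Choose $w\in\mathcal S(W_n^+,\lambda)$ vanishing at some $iy_0$ with $|y_0|\le T_n+1$.

Then $w^\vee\in\mathcal S(W_n^+,\lambda)$, and $(w^\vee)^{(r)}$ vanishes within distance $r$ of $\{iy:|y|\ge T_n+1\}$. By (2.12), it is at least $\frac12(1+\eta)\log n$ within distance 1 of $W_n$. Apply Proposition 2.6. ∎

## 3. EXAMPLES

In this section we evaluate the risk for particular windows. In every asymptotic equivalence below, the risk is attained by $\tilde f_n$. We begin with short windows, which may shrink.

**Theorem 3.1.** Let $W_n=[c-h_n,c+h_n]$, where $c$ is fixed, $h_n=o(\sqrt{\log n})$ and $\log h_n=o(\log n)$. Then
$$R_n\sim A_\beta L\left(\frac{\log(\sqrt{\log n}/h_n)}{\log n}\right)^{\beta/2}.$$
For a fixed bounded window of positive measure,
$$R_n\sim A_\beta L\left(\frac{\log\log n}{2\log n}\right)^{\beta/2}.$$

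**Proof.** In the first case (A) holds with $a_n=\min(h_n,1)$. In the second, enclose the window in $[c-h,c+h]$ and take $h_n=h$, $a_n=2h$. In both cases
$$W_n\subset[c-h_n,c+h_n]\subset W_n^+.$$
Put $\Lambda=\log(\sqrt{\log n}/h_n)$ and $S=(\log n/\Lambda)^{1/2}$. Then $\Lambda\to\infty$, $S\to\infty$ and $\log(S/h_n)\sim\Lambda$. Fix a small $\eta>0$.

For the upper bound, take $\rho=\sqrt{1-2\eta}\,S$ and $\lambda=(\frac12-\eta)\log n=\rho^2\Lambda/2$. Let $w\in\mathcal S(W_n^+,\lambda)$ and $t=|z-c|/\rho\le1$. Lemma 2.4(b) gives, uniformly,
$$\frac{w(z)}{\rho^2}\ge\frac{t^2-1}4+\frac12\log\frac1{\max(t,1/2)}-o(1).$$
For large $n$ the right side is bounded below by a positive constant on $t\le1-\eta$. So Proposition 2.5 applies with $T_n=(1-2\eta)\rho$.

For the lower bound, take $\rho=(1+\eta)S$ and
$$w(z)=\min\Big\{\log n,\ \frac{|z-c|^2-\rho^2}4+\frac{\rho^2}2\log\frac\rho{|z-c|}\Big\}\quad\text{for }|z-c|\le\rho,$$
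with $w=0$ elsewhere. This function is $C^1$ across the circle and is admissible. For large $n$ it is at least $(\frac12+\eta)\log n$ on $|z-c|\le2h_n$. So Proposition 2.6 applies with $T_n=(1+\eta)\rho$, $r_n=\eta\rho/2$ and $d_n=\min(h_n,1)$.

Letting $\eta\to0$ gives $R_n\sim A_\beta LS^{-\beta}$. ∎

Next we consider a detection limit. For $\alpha<2/\pi$, let $\theta(\alpha)\in(0,1)$ be the solution of
$$\theta\operatorname{artanh}\theta=1-\pi\alpha/2,$$
and put $\theta(\alpha)=0$ for $\alpha\ge2/\pi$.

**Theorem 3.2.** (a) Let $W_n=[b_n,\infty)$ with $b_n/\sqrt{\log n}\to\alpha\in\mathbb R$. If $\alpha<2/\pi$, then
$$R_n\sim A_\beta L\,\{\theta(\alpha)\sqrt{\log n}\}^{-\beta}.$$
If $\alpha>2/\pi$, then $\liminf R_n>0$.

(b) If $\inf_{n,x}|W_n\cap[x-a,x+a]|>0$ for some $a$, where $x$ runs over $\mathbb R$, then $R_n\sim A_\beta L(\log n)^{-\beta/2}$.

**Proof.** We show, by the classical hodograph method, that
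$$T([b,\infty),\lambda)=\sqrt{2\lambda}\;\theta(b/\sqrt{2\lambda}). \tag{3.1}$$
Put $X(t)=\frac2\pi(t\operatorname{artanh}t-1)$ and
$$\Omega=\{x+iy:|y|<1,\ x>X(|y|)\}.$$
Let $\Omega^+$ be the part of $\Omega$ with $y>0$. On the quadrant $Q=\{\operatorname{Re}\zeta>0,\ \operatorname{Im}\zeta<0\}$ define
$$\Gamma(\zeta)=\frac2\pi\int_0^1\frac{t^2\,dt}{\zeta^2-t^2}=\frac1\pi\Big(\zeta\log\frac{\zeta+1}{\zeta-1}-2\Big).$$
This function has positive imaginary part. It extends continuously to the closure of $Q$ on the sphere, with the following boundary values:

- $\Gamma(t)=X(t)+it$ for $0\le t<1$;
- $\Gamma(t)$ decreases from $+\infty$ to $0$ for $1<t<\infty$;
- $\Gamma(-it)$ increases from $-2/\pi$ to $0$ for $0\le t<\infty$.

Thus $\partial Q$ is mapped bijectively onto $\partial\Omega^+$. By the argument principle applied to $1/(\Gamma+i)$, $\Gamma$ maps $Q$ conformally onto $\Omega^+$. Let $\Psi$ be its inverse.

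Let $u$ be the harmonic function on $\Omega^+$ with $u_y+iu_x=\Psi$ and $u(-2/\pi)=0$. Its gradient is continuous up to the boundary except at $0$, where it is $O(|z|^{-1/2})$. So $u$ is continuous on the closure of $\Omega^+$.

On the curved boundary $\nabla u=(0,y)$, whence $u=y^2/2$ there. On $(-2/\pi,0)$ we have $u_y=0$ and $u_x<0$, and integration by parts gives
$$u(0)=\int_0^\infty\Gamma(-it)\,dt=-\tfrac12.$$
On $(0,\infty)$ we have $u_x=0$, so $u=-\frac12$.

Define $w_0=y^2/2-u(x+i|y|)$ on $\Omega$, and $w_0=0$ elsewhere. Since $u_x<0$ in $\Omega^+$, $w_0$ is positive on $\Omega$. Since $u_y>0$ in $\Omega^+$, $w_0\le1$.

By reflection, $\Delta w_0=1$ on $\Omega\setminus[0,\infty)$. Across $\partial\Omega$ the function $w_0$ is $C^1$. On $(0,\infty)$ the jump of $\partial_yw_0$ is $-2\Psi<0$, so it contributes a negative measure to $\Delta w_0$. The point $0$ is removable by continuity. Therefore $w_0\in\mathcal S([0,\infty),\frac12)$.

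Let $w$ be any member of this class. Then $w-w_0$ is superharmonic and bounded below on $\Omega\setminus[0,\infty)$, and nonnegative at every finite boundary point. This domain lies in a strip, so the Phragmén–Lindelöf principle gives $w\ge w_0$. Hence some member of the class vanishes at a given point exactly when that point lies outside $\Omega$. The rescaling $w\mapsto w(b+\sqrt{2\lambda}\,z)/(2\lambda)$ now proves (3.1).

For (a), apply Theorem 2.7 with $a=1$. By (3.1), the two cut-offs divided by $\sqrt{\log n}$ converge to
$$\sqrt{1\pm2\eta}\;\theta(\alpha/\sqrt{1\pm2\eta}).$$
If $\alpha<2/\pi$, let $\eta\to0$. If $\alpha>2/\pi$, the larger cut-off is eventually zero for small $\eta$. Theorem 2.7(b) then holds however slowly $T_n\to\infty$, which forces $\liminf R_n>0$.

For (b), $W_n^+=\mathbb R$. Monotonicity in the window and (3.1) with $b\to-\infty$ give $T(\mathbb R,\lambda)=\sqrt{2\lambda}$. Apply Theorem 2.7 and let $\eta\to0$. ∎

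## 4. DISCUSSION

Theorem 3.2(b) includes the complete sample, so the cost of each window can be read off. Discarding the observations in a fixed bounded set costs nothing to first order. Keeping only a fixed half-line multiplies the root mean square error by about $1.1997^\beta$, whichever side of the threshold the point of interest lies on. Keeping only a fixed bounded set of positive measure multiplies it by $(\frac12\log\log n)^{\beta/2}$. An interval with fixed centre that shrinks like a power of $n$ allows no consistent estimator.

These statements are asymptotic on a logarithmic scale, and we have not examined finite samples. They require $n$ and the error variance to be known, and $\tilde f_n$ uses $\beta$ and $L$. For general windows, Theorem 2.7 yields an asymptotic equivalence when its two cut-offs tend to infinity and their ratio approaches 1 as $n\to\infty$ and then $\eta\to0$. The boundary case $\alpha=2/\pi$ and adaptation to unknown smoothness are not treated here.
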